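# The exact frequency of large regrets for information maximization and Thompson sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how often a bandit strategy incurs a very large regret when the arm means are drawn from the prior. Simulations have suggested that such events are exponentially rare. For two Bernoulli arms with independent uniform means, we prove that they follow a power law and compute its prefactor. For $1/2<a<1$, the probability that the regret of Thompson sampling exceeds $T^a$ after $T$ rounds is asymptotic to $\frac13T^{-a}\ln\frac{a}{2a-1}$. For Infomax, which greedily reduces the exact entropy of the maximal mean, it is asymptotically half as large. We also find the limiting law of the gap in these events. Finally, we show that in this game no strategy with mean regret $O(\ln^2T)$ makes them superpolynomially rare.

---

***Introduction.*** An agent that learns by acting must stop exploring an option before it is certain that the option is inferior. Occasionally it neglects the best one for a long time. These episodes are hard to see in the average performance, but they determine the risk taken in a single run.

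Barbier-Chebbah, Vestergaard and Masson examined this risk when they introduced approximate information maximization (AIM) [1]. Their Fig. 3 shows the distribution of the regret over Bernoulli games with uniformly drawn means. They report an exponential decay, similar for AIM and Thompson sampling, and attribute the large regrets to small gaps. We ask what the tail of this distribution is at long times, and whether it distinguishes information maximization from Thompson sampling.

We first specify the game and review earlier work. We then describe the mechanism behind large regrets and state our results. All proofs are in the Supplemental Material.

Two Bernoulli arms have independent means $\mu_1,\mu_2$, uniform on $[0,1]$, with gap $\Delta=|\mu_1-\mu_2|$. After $T$ rounds with rewards $X_1,\dots,X_T$, arm $i$ has been pulled $n_i(T)$ times, and the regret is

$$R(T)=T\max(\mu_1,\mu_2)-\sum_{t=1}^T X_t. \tag{1}$$

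Unless stated otherwise, probabilities include the draw of the means.

The mean regret is well understood. Its optimal growth is logarithmic for fixed means [2], and of order $\ln^2T$ under regular priors [3]. Typical fluctuations and diffusion limits have also been derived [4]. Polynomial tails were first found for upper confidence bound policies [5].

The closest work is by Fan and Glynn [6]. They showed that strategies attaining the Lai and Robbins bound have heavy regret tails, of truncated Cauchy type in the worst case, caused by underestimation of the best arm. Panda and Agrawal [7] treat more general rewards. These results concern fixed means and determine exponents, that is, the logarithm of the probability to leading order. Simchi-Levi, Zheng and Zhu [8] give frequentist trade-offs between mean and tail. None of these results yields the prior-averaged tail, which turns out to be carried by gaps that shrink with $T$. Exponents also cannot separate the two strategies studied here.

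***Rare events for bandit problems.*** Let $\Pi$ be the current posterior, $(\tilde\mu_1,\tilde\mu_2)$ a draw from it, and $M=\max(\tilde\mu_1,\tilde\mu_2)$. Thompson sampling [9] pulls the arm with the larger draw.

Infomax [10], which is Eq. (5) of Ref. [1], pulls the arm with the larger expected decrease of the entropy of $M$. This decrease is the posterior mutual information

$$I_i=I(M;Y_i), \tag{2}$$

where $Y_i$ is the next reward of arm $i$. Ties may be broken arbitrarily. AIM replaces the entropy by a closed-form approximation, and a variant of it is known to have optimal mean regret for Gaussian rewards [11].

The following heuristic explains our results. Suppose that arm 1 has $n$ pulls and that arm 2 appears worse by a small amount $D$. Put $v=\mu_1(1-\mu_1)$ and $k=D^2/2v$. Let $q$ be the posterior probability that arm 2 is in fact better.

A pull of arm 1 brings information $1/2n$, and a pull of arm 2 brings $qk$. Infomax therefore holds $q$ near $1/(2nk)$. Thompson sampling pulls arm 2 at rate $q$ and accumulates about $(\ln n)/k$ such pulls, so its $q$ averages $1/(nk)$. We accordingly set

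$$\chi=1\ \text{ for Thompson sampling},\qquad \chi=\tfrac12\ \text{ for Infomax}.$$

If arm 2 is better, its advantage exceeds $\delta$ with posterior probability about $e^{-2L\delta/D}$, where $L=\ln(n\delta^2)$. The probability of such a mistake is thus close to

$$\int_0^1 d\mu_1\int_0^\infty dD\,\frac{2v\chi}{nD^2}\,e^{-2L\delta/D}=\frac{\chi}{6n\delta L}. \tag{3}$$

***Results.*** Our main result is the following.

**Theorem 1.** *Let $\ln x/\ln T\to a\in(1/2,1)$. For Thompson sampling and Infomax in the game above,*

$$\mathbb P(R(T)>x)\sim\frac{\chi}{3x}\,\ln\frac{a}{2a-1}. \tag{4}$$

*Conditionally on $R(T)>x$, the variable $\ln(1/\Delta)/\ln T$ converges in law to the density proportional to $1/(a-b)$ on $0<b<1-a$. Under the same conditioning, the fraction of rounds spent on the worse arm tends to zero in probability.*

A regret known to exceed $x$ therefore exceeds $2x$ with probability tending to $1/2$. The responsible gaps are small, as reported in Ref. [1]. However, they spread over all scales between $T^{a-1}$ and $1$, far above the resolution limit $T^{-1/2}$.

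Theorem 1 follows from a rigorous form of Eq. (3). Define

$$G(n,\delta)=\mathbb P\big(n_1(T)>n,\ \mu_2-\mu_1>\delta\big).$$

**Theorem 2.** *Fix $\alpha>0$, and let $n\le T$, $0<\delta\le1$ and $n\delta^2\ge T^\alpha$. For both strategies and all large $T$,*

$$G(n,\delta)\le \frac{C_\alpha}{n\delta\ln(n\delta^2)}.$$

*If in addition $\delta\le T^{-\alpha}$ and $n\le T/2$, then, uniformly,*

$$G(n,\delta)\sim\frac{\chi}{6\,n\delta\ln(n\delta^2)}. \tag{5}$$

A lighter tail has a cost in mean regret, whatever the strategy.

**Theorem 3.** *Fix $a\in(1/2,1)$ and $\gamma\ge0$. Suppose that a strategy, possibly depending on $T$, satisfies $\mathbb P(R(T)>T^a)\le T^{-\gamma}$ along a sequence $T\to\infty$. Then, along that sequence,*

$$\liminf\frac{\mathbb E R(T)}{\ln^2T}\ge\frac16+\frac{(\gamma-a)_+^2-(\gamma-1)_+^2}{3}. \tag{6}$$

The constant $1/6$ is the value of Lai's formula [3] for our prior. A strategy attaining it cannot improve on the exponent $a$ in Eq. (4). The right side of Eq. (6) is unbounded in $\gamma$, so a mean regret $O(\ln^2T)$ always entails a polynomial lower bound on the tail.

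***Conclusion.*** In the two-armed Bernoulli game with uniform priors, regrets $T^a$ with $1/2<a<1$ have an explicit $1/x$ tail. Infomax and Thompson sampling share its shape, but Infomax suffers these regrets half as often.

Theorems 1 and 2 concern the exact entropy. For the closed-form AIM rule we prove only Theorem 3. Our statements are asymptotic, and the proofs have logarithmic error terms, so they need not describe a simulation of moderate length. The prefactor for AIM and the extension to more arms remain open.

---

# Supplemental material

## S1. Posterior estimates

We write $\mathrm{kl}$ for the Bernoulli divergence, $\bar\Phi$ for the standard normal tail, and $\langle\cdot\rangle$ for posterior averages. Positive constants $c,C$ may change from line to line. We often use

$$2(p-\theta)^2\le\mathrm{kl}(p,\theta)\le\frac{(p-\theta)^2}{\theta(1-\theta)}.$$

### A. Tails of the posterior

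Consider an arm in state $(m,r)$, meaning $m$ pulls and $r$ successes. Its posterior has mean $\theta=(r+1)/(m+2)$, variance $\theta(1-\theta)/(m+3)$, and tail

$$Q(y)=\Pi(\tilde\mu>y)=\mathbb P(\mathrm{Bin}(m+1,y)\le r).$$

Hoeffding's inequality gives

$$\Pi(|\tilde\mu-\theta|>h)\le2e^{-2mh^2}. \tag{S1}$$

The Zubkov–Serov inequality [12] states that $\bar\Phi(z_r)\le Q(y)\le\bar\Phi(z_{r+1})$, where

$$z_k=\mathrm{sgn}\big(y-\tfrac k{m+1}\big)\sqrt{2(m+1)\,\mathrm{kl}\big(\tfrac k{m+1},y\big)}.$$

For $y$ in a compact subset of $(0,1)$, it has two consequences. First,

$$Q(y)\ge c\,e^{-C(m+1)(y-\theta)^2}. \tag{S2}$$

Second, let $D=y-\theta>0$ be small, $m\ge1$, and $z=D\sqrt{(m+2)/(y(1-y))}$. A Taylor expansion of $\mathrm{kl}$ gives

$$Q(y+h)=\bar\Phi\big((1+h/D)z+O(zD+m^{-1/2})\big),\qquad |h|\le D/2. \tag{S3}$$

The posterior density is log-concave. Hence $Q$ is log-concave, $Q(\theta)\ge1/e$, and $\langle|\tilde\mu-\theta|\rangle^2\ge c\,\mathrm{Var}(\tilde\mu)$ [13]. For any $y\in(0,1)$ with $Q(y)<1/e$, it follows that $D>0$ and

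$$Q(y+h)\le Q(y)\,\big(eQ(y)\big)^{h/D},\qquad h\ge0. \tag{S4}$$

### B. Information gains

Put $I_i^0=I(\tilde\mu_i;Y_i)=\langle\mathrm{kl}(\tilde\mu_i,\theta_i)\rangle$. Then $I_i\le I_i^0\le1/(n_i+3)$. By Eq. (S1) and a Taylor expansion, $I_i^0\sim1/(2n_i)$ when $n_i\to\infty$ with $\theta_i$ bounded away from $0$ and $1$.

Define $J_i(y)=I(\max(\tilde\mu_i,y);Y_i)$, and let $j$ be the other arm. Then

$$J_i(y)-C\sqrt{\Pi(\tilde\mu_j>y)}\ \le\ I_i\ \le\ \Pi(\tilde\mu_j<y)\,I_i^0+J_i(y). \tag{S5}$$

For the upper bound, condition on $\tilde\mu_j$, which is independent of $Y_i$. When $\tilde\mu_j\ge y$, the variable $M$ is a function of $\max(\tilde\mu_i,y)$. For the lower bound, reveal the indicator of $\{\tilde\mu_j>y\}$, which adds at most its entropy to the information. When this indicator is zero, $M$ determines $\max(\tilde\mu_i,y)$.

Drop the index $i$, write $Q=Q(y)$, and let $\theta^+$ and $\theta^-$ be the conditional means of $\tilde\mu$ above and below $y$. Then

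$$J(y)=\langle\mathrm{kl}(\tilde\mu,\theta)1_{\tilde\mu>y}\rangle+(1-Q)\,\mathrm{kl}(\theta^-,\theta). \tag{S6}$$

The bounds on $\mathrm{kl}$, with the Jensen and Cauchy–Schwarz inequalities, give

$$2Q(1-Q)(\theta^+-\theta^-)^2\le J(y)\le\frac{\langle(\tilde\mu-\theta)^21_{\tilde\mu>y}\rangle}{\theta(1-\theta)(1-Q)}. \tag{S7}$$

Finally, suppose that $n_1\to\infty$, that $\theta_1$ is bounded away from $0$ and $1$, and that $q=\Pi(\tilde\mu_2>\tilde\mu_1)\to0$. Then

$$I_1\ge\frac{1-o(1)}{2n_1}. \tag{S8}$$

To prove this, let $f$ be $M-\theta_1$ clipped to $\pm A/\sqrt{n_1}$, where $A\to\infty$, $A^2q\to0$ and $A^2/n_1\to0$. By Eq. (S1), $\langle(f-\tilde\mu_1+\theta_1)^2\rangle=o(1/n_1)$. The variational formula for $\mathrm{kl}$ gives, as $\lambda\to0$,

$$\mathrm{kl}(p,\theta_1)\ge\lambda(p-\theta_1)-(1+o(1))\,\theta_1(1-\theta_1)\lambda^2/2.$$

Take $p=\langle\tilde\mu_1\mid M\rangle$ and $\lambda=f/(\theta_1(1-\theta_1))$, and average over $M$.

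## S2. One arm facing a fixed threshold

Consider one arm with a uniform mean $\mu$, and a threshold $y\in(0,1)$. An index $m$ refers to its state after $m$ pulls. We write $Q_m=Q_m(y)$, which is a martingale, and $D_m=y-\theta_m$.

Given $\mu$ and all rewards, let $W_m$ be independent with $\mathbb P(W_m\ge k)=(1-Q_m)^k$. Thus $W_m$ counts the posterior draws preceding the first one above $y$. These waiting times come from the analysis of Agrawal and Goyal [14]. Set

$$V=\sum_{m\ge0}W_m,\qquad \mathcal E=\{\mu>y+\delta\},\qquad L=\ln(n\delta^2),\qquad p_0=\frac1{n\delta L}.$$

We describe states by the rescaled variables

$$u_m=\frac{D_m}{\delta L},\qquad\zeta_m=nQ_mD_m^2.$$

Let $\mathcal K(K,\kappa)$ be the set of states with $1/K\le u\le K$ and $\zeta\le\kappa$. Let $V_{\rm out}$ be the part of $V$ accumulated outside $\mathcal K(K,K)$.

### A. Uniform bounds

**Lemma 1.** *For $L\ge4$, $K\ge2$ and $0<\epsilon\le1$, the following hold with absolute constants.*

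1. $\mathbb P(V>n,\mathcal E)\le Cp_0$.
2. $\mathbb P(V_{\rm out}>\epsilon n,\mathcal E)\le C\epsilon^{-4}(K^{-1/4}+Le^{-L})\,p_0$.
3. *The probability that $\mathcal E$ holds and some state has $Q_m\le e^{-L/2}$ and $\zeta_m\le1$ is at most $Cp_0$. It is at most $Cp_0/K$ if that state must also have $u_m\notin[1/K,K]$.*

*Proof.* Let $V_{\rm high}$ be the part of $V$ with $Q_m>e^{-L/2}$. Given $\mu=y+g$ with $g>0$, comparison of two independent binomial variables yields

$$\mathbb E[1-Q_m\mid\mu]\le\mathbb P\big(\mathrm{Bin}(m,y)\ge\mathrm{Bin}(m,\mu)\big)\le e^{-mg^2}.$$

The conditional fourth moment of $W_m$ is at most $24(1-Q_m)/Q_m^4$. By Minkowski's inequality, the $L^4$ norm of $V_{\rm high}$ given $\mu$ is at most $Ce^{L/2}/g^2$. Therefore

$$\mathbb P(V_{\rm high}>\epsilon n/2,\mathcal E)\le C\int_\delta^\infty\Big(\frac{e^{L/2}}{\epsilon ng^2}\Big)^4dg\le C\epsilon^{-4}Le^{-L}p_0. \tag{S9}$$

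Divide the other states into strips

$$\mathcal C_d=\{Q\le e^{-L/2},\ d/2<D\le d\},\qquad d=2^j\delta L,\quad j\in\mathbb Z.$$

In $\mathcal C_d$, Eq. (S4) gives

$$Q(y+\delta)\le Q\,e^{-L\delta/4d},\qquad\langle(\tilde\mu-y)_+\rangle\le D.$$

Hence $\langle(y-\tilde\mu)_+\rangle\le2d$, and the posterior mass of $[y-8d,y]$ is at least $1/2$. Its prior mass is at most $8d$. Stopping at the first visit shows that

$$\mathbb P(\mathcal C_d\text{ is visited})\le16d. \tag{S10}$$

If $\zeta\le1$ in $\mathcal C_d$, then $Q\le4/(nd^2)$. A visit to such a state occurs together with $\mathcal E$ with probability at most

$$\frac{64}{nd}e^{-L\delta/4d}\le C2^{-|j|}p_0.$$

Summing over $j$ proves part 3.

Next divide $\mathcal C_d$ into cells $\eta/2<Q\le\eta$, where $\eta=2^k/(nd^2)$ and $k\in\mathbb Z$. Let $U$ count the visits to one cell. If $Q'$ is the next value of $Q$, Bayes' rule gives

$$\mathbb E|Q'-Q|=2Q(\theta^+-\theta)\ge2QD.$$

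For the concave function $\phi(Q)=Q/(Q+\eta)$, the Cauchy–Schwarz inequality then gives

$$\phi(Q)-\mathbb E\phi(Q')=\frac{\eta}{(Q+\eta)^2}\,\mathbb E\frac{(Q'-Q)^2}{Q'+\eta}\ge\frac{4\eta Q^2D^2}{(Q+\eta)^3}\ge\frac{d^2}{32}$$

inside the cell. Since $\phi(Q_m)$ is a supermartingale in $[0,1]$, the expected number of further visits from any state is at most $32/d^2$. With Eq. (S10), this yields $\mathbb EU^2\le C/d^3$.

Expand $U^2$ over pairs of visits and condition at the later one. This gives

$$\mathbb E[U^21_{\mathcal E}]\le\eta\, e^{-L\delta/4d}\,\mathbb EU^2.$$

Given $\mu$ and the rewards, the waiting time $V_{jk}$ in the cell has second moment at most $8U^2/\eta^2$. Combining Chebyshev's inequality with the bound obtained at the first visit, we get, for $0<w\le1$,

$$\mathbb P(V_{jk}>wn,\mathcal E)\le Cd\eta\,e^{-L\delta/4d}\min\{1,(wn\eta d^2)^{-2}\}\le Cw^{-2}2^{-|j|-|k|}p_0.$$

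Choose $w_{jk}=c\epsilon2^{-(|j|+|k|)/3}$ with $\sum w_{jk}\le\epsilon/2$. A union bound and Eq. (S9) prove part 1. Cells meeting the complement of $\mathcal K(K,K)$ have $|j|+|k|\ge\log_2K-1$. Summing over these cells only proves part 2. ∎

### B. Entrance into the relevant states

For the rest of this section, let $T\to\infty$ with $n\le T$, $n\delta^2\ge T^\alpha$ and $\delta\le T^{-\alpha}$, so that $L\asymp\ln T$. Let $y\to y_0\in(0,1)$, and put $v=y_0(1-y_0)$.

Fix $K\ge2$ and $\kappa>0$, and let $\tau$ be the first $m$ whose state is in $\mathcal K(K,\kappa)$. In this set,

$$Q\le Q_*:=\frac{\kappa K^2p_0}{\delta L}\le e^{-L},\qquad m\ge m_1:=\frac{v}{2K^2\delta^2L}, \tag{S11}$$

for large $T$. The bound on $m$ holds because Eq. (S3) forces $z^2\ge(2-o(1))L$.

**Lemma 2.** *The events $\{\tau<\infty\}$ and $\{1/K<(y-\mu)/(\delta L)<K\}$ differ by probability $o(\delta L)$. Outside a part of $\{\tau<\infty\}$ of probability $o(\delta L)$, we have $\zeta_\tau=\kappa+o(1)$. We call these entrances regular. Moreover,*

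$$\mathbb P(\tau<\infty,\mathcal E)\sim\frac\kappa2\,\omega_K\,p_0,\qquad\omega_K=e^{-2/K}-e^{-2K}, \tag{S12}$$

*and irregular entrances contribute $o(p_0)$.*

*Proof.* Put $u^*=(y-\mu)/(\delta L)$. It has constant density $\delta L$ on any fixed bounded interval, for large $T$. If $1/K<u^*<K$, then $\tau<\infty$ almost surely, because $u_m\to u^*$ and $Q_m\to0$.

Conversely, the posterior variance at $\tau$ is $o(\delta^2L^2)$ by Eq. (S11). Thus $u^*-u_\tau\to0$ in conditional probability, uniformly over entrance states. This proves the first claim. It also shows that $(\delta L)^{-1}\mathbb P(\tau<\infty,u_\tau\in\cdot)$ converges weakly to Lebesgue measure on $[1/K,K]$.

The last step changes $D$ by at most $1/\tau=o(\delta L)$. Unless $u_\tau$ is within $o(1)$ of an endpoint, we therefore have $u_{\tau-1}\in[1/K,K]$, and so $\zeta_{\tau-1}>\kappa$. By Eq. (S3), $z_{\tau-1}^2=O(L)$. The last step changes $z^2$ by $O(D_\tau)$, so Eq. (S3) gives $\zeta_\tau/\zeta_{\tau-1}\to1$. This proves the second claim.

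At a regular entrance, $z_\tau^2\sim2L$, and Eq. (S3) yields

$$Q_\tau(y+\delta)\sim Q_\tau e^{-2/u_\tau}\sim\frac{p_0}{\delta L}\,\frac{\kappa}{u_\tau^2}\,e^{-2/u_\tau}.$$

Integrating over $u_\tau$ gives Eq. (S12). Irregular entrances contribute at most $Q_*\,o(\delta L)=o(p_0)$. ∎

### C. The waiting time

Take $\kappa=K$. For fixed $H>0$, set

$$\tau'=\tau+\lfloor2vH/D_\tau^2\rfloor,\qquad V_H=\sum_{\tau\le m<\tau'}W_m.$$

**Lemma 3.** *We have $\limsup_T\mathbb P(V>n,\mathcal E)/p_0\le v$. Conversely, for every $v'<v$, one can choose $K$ and $H$ so that*

$$\liminf_T\ \mathbb P(\text{regular entrance},\,V_H>n,\,\mathcal E)/p_0\ge v'.$$

*Proof.* Condition on a regular entrance state and on $\mathcal E$, and write $D=D_\tau$. The limits below hold along any sequence of such states, hence uniformly.

The ratio $Q_\tau(y+\delta)/Q_\tau$ is bounded below, so Eq. (S4) gives $(\mu-y)/D\to0$ in probability. Let $Z_k$ be $ky$ minus the sum of the next $k$ rewards. Donsker's theorem, applied given $\mu$, shows that $DZ_{\lfloor2vt/D^2\rfloor}/v$ converges on $[0,H]$ to $\sqrt2B_t$, where $B$ is a standard Brownian motion.

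We have the exact identity

$$y(1-y)(z_{\tau+k}^2-z_\tau^2)=2DZ_k-kD^2+\frac{(Z_k-kD)^2}{\tau+k+2}.$$

The last term is uniformly $O_{\mathbb P}(1/L)$ for $k\le\tau'-\tau$. Equation (S3) now gives convergence in law, uniformly on $[0,H]$:

$$Q_\tau/Q_{\tau+\lfloor2vt/D^2\rfloor}\ \Rightarrow\ e^{\sqrt2B_t-t}. \tag{S13}$$

Given the rewards, $V_H$ has mean $\sum(1/Q_m-1)$ and relative variance $O_{\mathbb P}(D^2)$. Hence

$$\frac{V_H}n\Rightarrow\frac{2v}K\,\Xi_H,\qquad\Xi_H=\int_0^He^{\sqrt2B_t-t}\,dt.$$

By Dufresne's identity [15], $1/\Xi_\infty$ is exponential with mean one. Lemma 2 shows that the lower limit in the statement is at least

$$\frac K2\,\omega_K\,\mathbb P\Big(\Xi_H>\frac K{2v}\Big)\ \xrightarrow[H\to\infty]{}\ \frac K2\,\omega_K\big(1-e^{-2v/K}\big)\ \xrightarrow[K\to\infty]{}\ v.$$

The same computation, with $1-e^{-t}\le t$, gives

$$\limsup_T\mathbb P\big(\tau<\infty,\ V_H>(1-\epsilon)n,\ \mathcal E\big)/p_0\le \frac{v}{1-\epsilon}.$$

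We have $V\le V_{\rm out}+V_H$ unless the arm visits $\mathcal K(K,K)$ at or after $\tau'$. Given a regular entrance, such a visit occurs together with $\mathcal E$ with probability at most

$$Q_*\,\mathbb P\big(Q_{\tau'}\le e^{H/2}Q_\tau\mid\mathcal E\big)+Q_*e^{-H/2}.$$

The second term uses Markov's inequality for the martingale $Q_m$, followed by $Q\le Q_*$ at the return. By Eq. (S13), the conditional probability in the first term vanishes as $T\to\infty$ and then $H\to\infty$.

Since $Q_*\mathbb P(\tau<\infty)=O(p_0)$ for fixed $K$, returns are negligible in this limit. Apply part 2 of Lemma 1, let $K\to\infty$, and finally let $\epsilon\to0$. ∎

## S3. The two-armed game: proof of Theorem 2

We work along an arbitrary admissible sequence $(n,\delta)$, which gives uniformity. Draw the reward sequence of each arm in advance, and condition on $\mu_1\in(0,1)$. We apply Section S2 to arm 2, with $v=\mu_1(1-\mu_1)$.

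We show that the conditional version of $G(n,\delta)$ is at most $C_\alpha p_0$, uniformly in $\mu_1$. Under the additional assumptions of the theorem, we show that it is asymptotic to $\chi vp_0$. Dominated convergence and $\int_0^1v\,d\mu_1=1/6$ then finish the proof.

### A. Control of arm 1

Let $N$ denote the current count of arm 1, with posterior mean $\theta_{1,N}$ and tail $Q_{1,N}$. Put

$$s=\delta/\ln T,\qquad n_0=\lceil\delta^{-2}\ln^4T\rceil=o(n).$$

Let $\mathcal G$ be the event that $|\theta_{1,N}-\mu_1|\le s/2$ for all $n_0\le N\le T$. It fails with probability at most $e^{-c\ln^2T}=o(p_0)$. On $\mathcal G$, each of these posteriors has mass at most $e^{-c\ln^2T}$ outside $(\mu_1-s,\mu_1+s)$.

For upper bounds we use $y=\mu_1+s$ and replace $\delta$ by $\delta-s$. For lower bounds we use $y=\mu_1-s$ and replace $\delta$ by $\delta+s$. In both cases $\mathcal E$ is the gap event in the definition of $G$, and $p_0$ changes by a factor $1+o(1)$. If $y\ge1$, the event is empty.

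The lower bounds also require control of small $N$. With $m_1$ as in Eq. (S11), put

$$d=\delta L/K,\qquad y'=\mu_1-d/2,\qquad N_1=m_1/\sqrt L,\qquad\rho_N=\frac{m_1}{N+1}.$$

Then $m_1d^2\asymp L$ and $n_0/m_1=O(L^5)$. For a small fixed $\epsilon>0$, let $\mathcal G'$ be the event that

$$(N+1)(\theta_{1,N}-\mu_1)^2\le\epsilon\ln\rho_N\quad(N\le N_1),\qquad|\theta_{1,N}-\mu_1|\le d/4\quad(N>N_1).$$

Apply the maximal Hoeffding inequality on the blocks $2^j\le N+1<2^{j+1}$. In such a block, the first condition fails with probability at most $C(2^j/m_1)^{c\epsilon}$, and the second with probability at most $Ce^{-c2^jd^2}$. Summing over the respective blocks gives $\mathbb P(\mathcal G')\to1$.

If $\epsilon$ is small enough, Eqs. (S1) and (S2) give, on $\mathcal G'$,

$$Q_{1,N}(\mu_1)\ge c\rho_N^{-1/8}\quad(N\le N_1),\qquad1-Q_{1,N}(y')\le e^{-c\sqrt L}\quad(N>N_1). \tag{S14}$$

### B. Thompson sampling

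For the rounds with $N\ge n_0$, use a separate sequence of posterior draws for each state $m$ of arm 2. Define $W_m$ from that sequence. Except with probability $o(p_0)$, all draws for arm 1 in these rounds, up to time $T$, lie within $s$ of $\mu_1$.

*Upper bound.* With $y=\mu_1+s$, arm 2 is then pulled whenever its draw exceeds $y$ and $N\ge n_0$. Hence $n_1(T)\le n_0+V$. Lemmas 1 and 3, applied with $n-n_0$, give both upper bounds.

*Lower bound.* Take $y=\mu_1-s$. Let $\mathcal B$ be the event that $\tau<\infty$ and arm 2 receives $\tau$ pulls before arm 1 receives $n_0$. We first show that $\mathbb P(\mathcal B,\mathcal E)=o(p_0)$.

The event $\mathcal B$ involves only the first $\tau$ rewards of arm 2 and randomness independent of that arm. Thus $\mathbb P(\mathcal B,\mathcal E)\le Q_*\mathbb P(\mathcal B)$. By Lemma 2, it suffices to prove that $\mathbb P(\mathcal B\mid\mu_2)\to0$ uniformly for $d<y-\mu_2<K\delta L$.

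For such $\mu_2$, the maximal Hoeffding inequality and Eq. (S1) show that, with probability tending to one, $Q_m(y')\le e^{-cL}$ for all $m\ge m_1/2$. Fix reward sequences with this property and satisfying $\mathcal G'$. In a round with $m\ge m_1/2$, arm 1 is chosen with probability at least

$$\pi_N=Q_{1,N}(y')(1-e^{-cL}).$$

By Eq. (S14), the expected number of pulls of arm 2 in these rounds, while $N<n_0$, is at most

$$\sum_{N<n_0}(1/\pi_N-1)\le C\sum_{N\le N_1}\rho_N^{1/8}+Cn_0e^{-c\sqrt L}=o(m_1).$$

Since $\tau\ge m_1$, the event $\mathcal B$ requires at least $m_1/2-1$ such pulls. Markov's inequality proves the claim.

Outside $\mathcal B$, arm 1 is pulled at least $W_m$ times before arm 2 leaves any state $m\ge\tau$. At a regular entrance, $\tau'=O(m_1)=o(T)$. Since $n\le T/2$, the event $V_H>n$ then implies $n_1(T)>n$. Lemma 3 gives the lower bound $(v-o(1))p_0$.

### C. Infomax

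*Upper bound.* Take $y=\mu_1+s$, and suppose that $\mathcal G$ holds and $n_1(T)>n$. Arm 1 is then pulled at count $\lfloor n\rfloor$, while arm 2 is in some state $m\le T$. In that round $I_2\le I_1$. Equations (S5) and (S7) imply

$$J_2(y)\le(1-Q_m)I_1^0+T^{-10}.$$

If $1-Q_m\le T^{-6}$, Eq. (S6) gives

$$J_2(y)\ge2\,\mathrm{Var}(\tilde\mu_2)-2T^{-6}\ge cT^{-2},$$

a contradiction. Therefore

$$J_2(y)\le(1-Q_m)(I_1^0+T^{-4}). \tag{S15}$$

Put $g=\theta^+-\theta^-$ for arm 2. Equations (S7) and (S15) give $nQ_mg^2\le1$. Note that $g\ge D_m$ and $g\ge\theta^+-y$.

Suppose first that $Q_m>e^{-L/2}$. Then $g\le\delta e^{-L/4}$. Markov's inequality gives $Q_m(y+2g)\le Q_m/2$, and log-concavity yields

$$Q_m(y+\delta)\le2^{-e^{L/4}/2}=o(p_0).$$

Stopping at the first such state shows that this case contributes $o(p_0)$.

Otherwise $Q_m\le e^{-L/2}$ and $\zeta_m\le1$. Part 3 of Lemma 1 gives the uniform bound. It also shows that states with $u_m\notin[1/K,K]$ contribute at most $Cp_0/K$.

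Now impose the additional assumptions of the theorem. If $u_m\in[1/K,K]$, Eq. (S6) gives

$$J_2(y)\ge Q_m\,\mathrm{kl}(y,\theta_m)\sim\frac{Q_mD_m^2}{2v}.$$

Since $I_1^0\sim1/(2n)$, Eq. (S15) forces $\zeta_m\le v+o(1)$. Hence arm 2 enters $\mathcal K(K,\kappa)$ for any fixed $\kappa>v$. Apply Eq. (S12), then let $K\to\infty$ and $\kappa\downarrow v$. This gives the upper bound $(v/2+o(1))p_0$.

*Lower bound.* Take $y=\mu_1-s$ and fix $0<\kappa<v$. Suppose that $\mathcal G\cap\mathcal G'$ holds and that arm 2 is in a regular entrance state of $\mathcal K(K,\kappa)$. Then $\tau\asymp m_1$, and $Q_\tau(y')\le e^{-cL}$ by Eq. (S1). We show that $I_1>I_2$ for every $N\le n$, in three ranges.

(i) Let $N\le N_1$, and put $w=\max(\theta_{1,N},\mu_1)$. Applying Pinsker's inequality to the indicator of $\{M>w\}$ gives

$$I_1\ge8\,\mathrm{Cov}(1_{M>w},Y_1)^2=8\,\Pi(\tilde\mu_2\le w)^2\,\big\langle(\tilde\mu_1-\theta_{1,N})1_{\tilde\mu_1>w}\big\rangle^2.$$

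The last average is at least $Q_{1,N}(w)\langle(\tilde\mu_1-\theta_{1,N})_+\rangle$. By Eq. (S14) and the log-concavity facts of Section S1,

$$I_1\ge c\rho_N^{-1/4}\,\frac{\theta_{1,N}(1-\theta_{1,N})}{N+3}.$$

On $\mathcal G'$, either $\theta_{1,N}$ is bounded away from $0$ and $1$, or $N+1\le C\ln\rho_N$. In both cases $\theta_{1,N}(1-\theta_{1,N})\ge c/\ln\rho_N$. Since $\rho_N\ge c\sqrt L$,

$$m_1I_1\ge c\rho_N^{3/4}/\ln\rho_N\to\infty,$$

whereas $m_1I_2\le1$.

(ii) Let $N_1<N<n_0$. By Eq. (S14) and the bound on $Q_\tau(y')$, we have $\Pi(\tilde\mu_2>\tilde\mu_1)\to0$. Equation (S8) gives $I_1\ge c/n_0$. Now use Eqs. (S5) and (S7) at $y'$, together with the Cauchy–Schwarz inequality and $\langle(\tilde\mu_2-\theta_\tau)^4\rangle\le C/\tau^2$. We obtain

$$I_2\le\frac{e^{-c\sqrt L}+C\sqrt{Q_\tau(y')}}{\tau}=o(1/n_0).$$

(iii) Let $n_0\le N\le n$. Equation (S8) gives $I_1\ge(1-o(1))/(2n)$. By Eq. (S4), conditionally on $\tilde\mu_2>y$, the ratio $(\tilde\mu_2-y)/D_\tau$ tends to zero in every moment. The first term of Eq. (S6) is therefore asymptotic to $Q_\tau D_\tau^2/2v$, and the second is $O(Q_\tau^2D_\tau^2)$. Equation (S5) gives

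$$I_2\le\frac{\kappa/v+o(1)}{2n}<I_1.$$

Thus arm 2 receives at most $\tau=o(T)$ pulls before the count of arm 1 exceeds $n$. It follows that $n_1(T)>n$. Given $\mu_1$, the event $\mathcal G\cap\mathcal G'$ is independent of arm 2 and has probability tending to one. Apply Lemma 2, then let $K\to\infty$ and $\kappa\uparrow v$. This gives the lower bound $(v/2-o(1))p_0$. ∎

## S4. Summation over gaps: proof of Theorem 1

Let $\bar R$ be $\Delta$ times the number of pulls of the worse arm. The Azuma–Hoeffding inequality gives

$$\mathbb P\big(|R(T)-\bar R|>\sqrt T\ln T\big)\le2e^{-c\ln^2T}. \tag{S16}$$

Since $\sqrt T\ln T=o(x)$, it suffices to prove the theorem for $\bar R$.

Fix $\rho>1$. The probability that $\bar R>x$ and $\delta<\mu_2-\mu_1\le\rho\delta$ lies between

$$G(x/\delta,\delta)-G(x/\delta,\rho\delta)\qquad\text{and}\qquad G(x/\rho\delta,\delta)-G(x/\rho\delta,\rho\delta).$$

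Fix a small $\alpha>0$. For $2x/T\le\delta\le T^{-\alpha}/\rho$, Theorem 2 shows that these bounds are uniformly asymptotic to

$$\frac{\chi(1-1/\rho)}{6x\ln(x\delta)}\qquad\text{and}\qquad\frac{\chi(\rho-1)}{6x\ln(x\delta)}.$$

We sum them over a geometric grid of ratio $\rho$.

Gaps below $x/T$ cannot give $\bar R>x$. For the other omitted gaps, use the uniform bound of Theorem 2 with the fixed exponent $a-1/2$. Each dyadic interval contributes at most $C/(x\ln T)$. The omitted gaps therefore contribute at most $(C\alpha+o(1))/x$, with $C$ independent of $\alpha$.

Let $T\to\infty$, then $\alpha\downarrow0$ and $\rho\downarrow1$, and add the contribution with the arms exchanged. Since $\int d\delta/(\delta\ln(x\delta))=\ln\ln(x\delta)$, we obtain, for every $b>0$,

$$x\,\mathbb P(\bar R>x,\ \Delta\ge T^{-b})\to\frac\chi3\ln\frac{a}{a-\min(b,1-a)}.$$

Taking $b=1$ proves Eq. (4). Varying $b$ gives the limiting law of the gap.

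Finally, Eq. (4) applied to $\lambda x$ shows that $\bar R/x$ is tight under the conditioning. The limiting law of the gap shows that $\Delta T/x\to\infty$ in conditional probability. The fraction $\bar R/(\Delta T)$ therefore tends to zero. ∎

## S5. Arbitrary strategies: proof of Theorem 3

We adapt the change of measure used in Refs. [2, 3, 6]. We may assume that $\mathbb ER(T)\le\ln^3T$.

Fix $\epsilon>0$ and a compact set of pairs $(\theta,b)$ with $0<\theta<1$, $0<b<1/2$ and $b\ne1-a$. Put $\Delta=T^{-b}$. Let $P$ and $P'$ be the laws of the game with means $(\theta,\theta-\Delta)$ and $(\theta,\theta+\epsilon\Delta)$. The corresponding prior volume elements are $\Delta\ln T\,d\theta\,db$ and $\epsilon\Delta\ln T\,d\theta\,db$.

Let $F=\{n_1(T)>T/2\}$. The bound on the mean regret gives

$$\iint T^{1-2b}\big[P(F^c)+\epsilon^2P'(F)\big]\,d\theta\,db\le2\ln^2T.$$

For $b<1-a$, the event $F$ implies $\bar R>2T^a$ under $P'$, for large $T$. The tail assumption and Eq. (S16) then give

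$$\iint_{b<1-a}T^{\gamma-b}P'(F)\,d\theta\,db\le\frac{2}{\epsilon\ln T}.$$

Define $\ell(b)=\max(1-2b,\gamma-b)$ for $b<1-a$, and $\ell(b)=1-2b$ otherwise. By Markov's inequality, outside a set of pairs of measure $o(1)$, we have uniformly

$$P(F)\to1,\qquad P'(F)\le T^{-\ell(b)}\ln^3T.$$

The chain rule and data processing for relative entropy give

$$E_P[n_2(T)]\ \mathrm{kl}(\theta-\Delta,\theta+\epsilon\Delta)\ge P(F)\ln\frac1{P'(F)}-\ln2.$$

Outside the exceptional set, it follows that

$$\Delta^2E_P[n_2(T)]\ge(1-o(1))\,\frac{2\theta(1-\theta)}{(1+\epsilon)^2}\,\ell(b)\ln T.$$

Integrate the regret $\Delta E_P[n_2(T)]$ against the prior, and add the contribution with the arms exchanged. Enlarging the compact set and letting $\epsilon\downarrow0$ gives

$$\liminf\frac{\mathbb ER(T)}{\ln^2T}\ge\frac23\int_0^{1/2}\ell(b)\,db=\frac16+\frac23\int_0^{1-a}(\gamma-1+b)_+\,db.$$

This is Eq. (6). ∎
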